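# Robust Gap Estimation and the Exact Price of Best-of-Both-Worlds Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a robust gap estimator for episodic Markov decision processes (MDPs) with unknown transitions and bandit feedback. Its lower bounds on the gaps hold with high probability against adaptive adversaries, and they are accurate in the stochastic and stochastically constrained adversarial regimes. It bounds values from above by importance-weighted sampling of a fixed policy, and from below by running a no-regret learner on a thin random subsample of the episodes. It yields a polynomial-time algorithm with regret $\tilde O(\sqrt T)$ *with high probability* in the adversarial regime and $O(\ln^2T)$ in the other two regimes.

We then determine the exact price of such a guarantee. Among algorithms whose adversarial regret is at most $T^{\alpha+o(1)}$ with probability $1-T^{-\gamma}$, the optimal regret on a stochastic instance $M$ with unique optimal actions is $(\gamma(1-\alpha)c(M)+o(1))\ln^2T$, for an explicit constant $c(M)$. The constant is the same whether or not the transitions are known. It is at most $H^2\sum_{s,a}1/\Delta(s,a)$, where $H$ is the episode length and the sum is over the positive gaps.

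## 1. Introduction

A best-of-both-worlds algorithm has polylogarithmic regret on stochastic losses and square-root regret on adversarial losses, without being told which it faces. The notion goes back to Bubeck & Slivkins (2012). It was brought to MDPs by Jin & Luo (2020) for known transitions and by Jin et al. (2021) for unknown transitions.

Two lines of work are relevant here. The first analyses a regularized adversarial algorithm by a self-bounding argument. It is the main approach for MDPs with unknown transitions (Jin et al., 2021; Dann et al., 2023b; Li et al., 2026), where it gives stochastic regret $\mathrm{poly}(S,A,H)\ln^2T/\Delta_{\min}$. Here $S$ and $A$ are the numbers of states and actions, and $\Delta_{\min}$ is the smallest gap. Its advantage is that it also handles corrupted losses. Its disadvantages are that it certifies no gaps and that its adversarial bounds hold only in expectation, against a policy fixed in advance.

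The second line controls the gaps directly. It includes EXP3++ (Seldin & Slivkins, 2014; Seldin & Lugosi, 2017) and the high-probability algorithms of Bubeck & Slivkins (2012) for multiarmed bandits and Lee et al. (2021) for linear bandits. The last of these has stochastic regret of order $\ln^2T$ times the constant of Graves & Lai (1997). It needs known feature vectors, which in an MDP means known transitions. Auer & Chiang (2016) showed that a high-probability adversarial guarantee rules out stochastic regret $O(\ln^\beta T)$ for every $\beta<2$.

Our starting point is the work of Anonymous (2024). They estimate bandit gaps with a pair of importance-weighted estimators, one of which uses implicit exploration (Neu, 2015). They conjecture that the strategy extends to reinforcement learning, and they name high-probability regret and the stochastically constrained regime as further goals. We reach all three goals, using a different lower estimator, and we determine what the high-probability guarantee costs.

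1. We give a gap estimator for MDPs with unknown transitions that is valid for arbitrary adaptive losses (Proposition 3.1).
2. We give what is, to our knowledge, the first best-of-both-worlds algorithm for such MDPs with a high-probability adversarial guarantee (Theorems 4.1 and 4.2).
3. We find the exact optimal stochastic regret under such a guarantee, instance by instance (Theorem 5.1). Its leading term has no $\mathrm{poly}(S,A)/\Delta_{\min}$ part (Proposition 5.2).
4. We show that robustness to changing transitions makes the price exponential in $H$ (Proposition 5.3).

The main difficulty is that the gap of an action is a minimum over all policies that may follow it. The importance weights of these policies are unknown, and exploring them uniformly is expensive. We let a no-regret learner do the exploring. Its loss minus its regret bound is a lower bound on the loss of every policy, and on stochastic losses the same regret bound limits the cost of exploration.

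Several ingredients are borrowed. Sampling a discarded action at a decaying rate, with a switch when a test fails, is due to Bubeck & Slivkins (2012). Abbasi-Yadkori et al. (2012) turned regret bounds into confidence bounds. Dann et al. (2023a) ran a base algorithm on the competitors of a candidate. Section 5 follows the allocation viewpoint of Graves & Lai (1997), and its lower bound sharpens the multi-scale change of measure of Auer & Chiang (2016).

Section 2 gives the setting, Section 3 the estimator, Section 4 the algorithm, and Section 5 the exact price. Section 6 is a discussion, and the appendices contain the proofs.

## 2. Problem Setting

There are $S$ states arranged in $H$ layers, a single initial state $s_1$, and $A\ge2$ actions. The transition kernel $P$ is fixed and unknown. The number of episodes $T\ge2$ is known.

Before episode $t$ the environment fixes a loss table $\ell_t\in[0,1]^{S\times A}$. The algorithm draws a policy $\pi_t$ from the finite set $\Pi$ of deterministic policies, which may depend on the states seen so far in the episode. When the episode ends, it observes the losses along its trajectory. Their sum is $Y_t$.

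We write $q^\pi(s,a)$ for the probability that $\pi$ visits $(s,a)$. For a table $\ell$, the values of $\pi$ are $Q^\pi_\ell,V^\pi_\ell$, the optimal values are $Q_\ell,V_\ell$, and the gaps are $\Delta_\ell(s,a)=Q_\ell(s,a)-V_\ell(s)$. With $L_t=\sum_{u\le t}\ell_u$, the regret is
$$R_t=\sum_{u\le t}Y_u-V_{L_t}(s_1).$$
The regret on a union of consecutive intervals is at most the sum of the regrets on the intervals.

We consider three regimes.

- In the *adversarial* regime $\ell_t$ may depend arbitrarily on earlier episodes.
- In the *stochastic* regime the tables are i.i.d. with law $\nu$. The entries of one table may be dependent.
- In the *stochastically constrained* regime the mean table $\bar\ell_t=\mathbb E[\ell_t\mid\text{past}]$ may vary adaptively, but $\Delta_{\bar\ell_t}=\Delta$ for all $t$. This includes the stochastic regime.

In the last two regimes, let $\pi^*$ be a Markov policy that always plays a zero-gap action. Let $\mathcal S^*$ be the set of states it can reach. **We assume that the optimal action is unique at each state of $\mathcal S^*$.**

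The *excess* $x(\sigma)\in[0,H]$ of a possibly randomized policy $\sigma$, started at a given state, is the expected sum of the gaps it incurs. It equals the mean loss of $\sigma$ minus the optimal value. We write $\Delta_\pi$ for the excess of $\pi$ from $s_1$. The pseudo-regret is
$$\bar R_T=\mathbb E\sum_{t\le T}\Delta_{\pi_t}.$$

We use an adversarial *base algorithm* as a black box. For every horizon $n$, every adversary and every $y\ge0$, it must satisfy
$$\mathbb P\big(R_n>\kappa_n\sqrt n\,(1+y)\big)\le e^{-y},\qquad \kappa_n=\kappa\ln^k(en),\tag{1}$$
where $\kappa\ge H$ and $k$ is an absolute constant.

Lee et al. (2020), building on Jin et al. (2020), give a polynomial-time algorithm whose regret against adaptive adversaries is $\tilde O\big(HS\sqrt{An\ln(1/\delta)}+S^5A^2\ln^2(1/\delta)\big)$ with probability $1-\delta$. Here we have bounded the loss of the best policy by $Hn$, and Azuma's inequality transfers the bound to realized losses. Since $R_n\le Hn$ and $\min\{Hn,z\}\le\sqrt{Hnz}$, this gives (1) with $\kappa=\mathrm{poly}(S,A,H)$.

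## 3. Robust Gap Estimation

Fix $\delta\le1/T$. Let $\iota=\lceil C\ln(SAT/\delta)\rceil$ for a large absolute constant $C$, and define
$$b(n)=13\,\kappa_{1+n/\iota}\sqrt{\iota(n+\iota)},\qquad N(\varepsilon)=\min\{N\in\mathbb N: b(2N)\le\varepsilon N\}.$$
For $\varepsilon\in(0,H]$, the number $N(\varepsilon)$ is of order $\kappa^2\iota/\varepsilon^2$, up to logarithms of $\kappa/\varepsilon$.

A *learner at $s$* runs the base algorithm on the part of the MDP that starts at $s$. It makes $\iota$ fresh runs of length 1, then $\iota$ of length 2, then $\iota$ of length 4, and so on. A *learner at $(s,a)$* does the same with its first action forced to be $a$. With high probability, a learner that has been used $n$ times has regret at most $b(n)$ (Lemma A.2).

The estimator for a pair $(s,a)$ takes an accuracy $\varepsilon\in(0,H]$ and a fixed policy $\sigma$ from $s$, called the *witness*. It can be attached to any algorithm that offers it *opportunities* to finish the episode from $s$. An opportunity must occur with the same probability $\mu$ in every episode, conditionally on the past and on the current table. The estimator does not know $\mu$.

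**Algorithm 1: Robust gap estimation at $(s,a)$**

Let $N=N(\varepsilon)$. For blocks $j=0,1,2,\dots$:

1. Start a fresh learner at $(s,a)$ and set $Z_j=0$.
2. At each opportunity, *probe* with probability $2^{-j}$. A probe flips a fair coin.
   - On heads, the learner finishes the episode. Add twice the loss incurred from $s$ onward to $Z_j$.
   - On tails, the witness finishes the episode. Subtract twice that loss from $Z_j$.
3. End the block after $N$ probes.

After $t$ episodes, with current block $J$ and $n_t$ opportunities so far, output
$$D_t=\sum_{j=0}^J2^j(Z_j-3\varepsilon N),\qquad \hat\Delta_t=\frac{\max\{D_t,0\}}{n_t+3\sqrt{\iota(n_t+\iota)}}.$$

**Proposition 3.1.** *With probability at least $1-\delta$, Algorithm 1 makes $O(N\ln T)$ probes and the following hold for all $t\le T$.*

*(a) In every regime, $D_t\le\mu\big(Q_{L_t}(s,a)-V^\sigma_{L_t}(s)\big)$ and $\hat\Delta_t\le\Delta_{L_t/t}(s,a)$.*

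*(b) In the stochastically constrained regime,*
$$D_t\ge\mu t\big(\Delta(s,a)-x(\sigma)-11\varepsilon\big)-4\varepsilon N.$$
*If $n_t\ge N$, then $\Delta(s,a)-x(\sigma)-16\varepsilon\le\hat\Delta_t\le\Delta(s,a)$. The total excess of the probes is $O\big((\Delta(s,a)+x(\sigma)+\varepsilon)N\ln T\big)$.*

The proof is in Appendix B.

## 4. Reinforcement Learning with Robust Gap Estimation

Each state is either *open* or *closed*, and all states start open. A closed state $s$ has a chosen action $\hat a(s)$, a witness that starts with $\hat a(s)$, and an accuracy $\varepsilon(s,a)$ for every other action. These come from the following version of successive elimination (Even-Dar et al., 2006).

**Selection at $s$.** Initially all actions are active. In round $r=1,2,\dots$, let $\varepsilon_r=2^{-r}H$ and $N_r=N(\varepsilon_r)$, and let $K$ be the number of active actions.

1. Start a fresh learner at $(s,a)$ for each active $a$.
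2. In each of the next $KN_r$ calls, let a uniformly chosen one of these learners finish the episode.
3. Let $\hat Q(a)$ be the total loss of the learner at $(s,a)$, divided by $N_r$. Deactivate each $a$ with $\hat Q(a)>\min_{a'}\hat Q(a')+40\varepsilon_r$, and set $\varepsilon(s,a)=\varepsilon_r$.
4. If one action remains, close $s$ and call that action $\hat a(s)$. The witness is the uniform mixture of the policies its learner played in this round. If there are none, use any policy starting with $\hat a(s)$.

The closings split time into *segments*. At the start of each segment we start a fresh *reference learner* at every open state. We also start a fresh copy of Algorithm 1 at every pair $(s,a)$ with $s$ closed and $a\ne\hat a(s)$.

**Algorithm 2: Best-of-both-worlds reinforcement learning**

For $t=1,\dots,T$:

1. Flip a fair coin to make the episode a *reference* or an *audit* episode. In an audit episode, draw a layer $h$ and an action $a$ uniformly.
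2. While the current state $s$ is closed, play $\hat a(s)$. If this is an audit episode, $s$ is in layer $h$ and $a\ne\hat a(s)$, first offer an opportunity to the estimator at $(s,a)$.
3. At the first open state $s$, hand the rest of the episode to the reference learner at $s$ (reference episode) or to selection at $s$ (audit episode).
4. Let $Y^{\rm ref}$ and $Y^{\rm aud}$ be the total losses of the two kinds of episodes so far. Let
$$U=\sum_{\text{segments so far}}\Big[\sum_{s\text{ open}}b(n_s)+HA\sum_{s\text{ closed}}\ \sum_{a\ne\hat a(s)}\max\{-D(s,a),0\}\Big].$$
Here $n_s$ counts the uses of the segment's reference learner at $s$, and $D(s,a)$ is the latest output of the segment's estimator.
5. If $U>b(T)$ or $Y^{\rm aud}-Y^{\rm ref}>2b(T)$, *switch*: give all remaining episodes to a fresh learner at $s_1$.

The algorithm runs in polynomial time if the base algorithm does.

**Theorem 4.1.** *In the stochastic and stochastically constrained regimes, Algorithm 2 satisfies*
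$$\bar R_T=\tilde O\Big(\kappa^2S\,(\ln T+HA)\,\ln\frac1\delta\ \sum_{s\in\mathcal S^*}\sum_{a\ne\pi^*(s)}\frac1{\Delta(s,a)}\Big).$$
*Here $\tilde O$ hides logarithms of $\kappa,S,A,H$ and of the inverse gaps in the sum, but not of $T$ or $1/\delta$. With probability at least $1-\delta$, every estimator that has had $N(\varepsilon(s,a))$ opportunities satisfies $\Delta(s,a)/2\le\hat\Delta\le\Delta(s,a)$.*

The bound involves no reachability probabilities and no gaps outside $\mathcal S^*$.

**Theorem 4.2.** *Against every adaptive adversary, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\max_{t\le T}R_t\le7b(T)=O\big(\kappa_T\sqrt{\iota(T+\iota)}\big).$$

The proofs are in Appendices C and D.

## 5. The Exact Price of Robustness

Fix $S,A,H$, and constants $\alpha\in[1/2,1)$ and $\gamma>0$. A family of algorithms indexed by $T$ is *$(\alpha,\gamma)$-robust* if there is a sequence $r_T=T^{\alpha+o(1)}$ such that $\mathbb P(R_T>r_T)\le T^{-\gamma}$ for all large $T$, all kernels and all adversaries.

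Let $M=(P,\nu)$ be a stochastic instance. For a policy $\rho$ and a law $\lambda$ on tables, let $O^\lambda_\rho$ be the law of the observed trajectory and losses under $P$. Put
$$K_\rho(\lambda)=\mathrm{KL}(O^\nu_\rho\,\|\,O^\lambda_\rho),\qquad g_\pi(\lambda)=\mathbb E_{\ell\sim\lambda}\langle q^\pi-q^{\pi^*},\ell\rangle .$$
For an allocation $n\in[0,\infty)^\Pi$, with the convention $0\cdot\infty=0$, define
$$\varphi_\pi(v)=\min_\lambda\Big\{g_\pi(\lambda)+\frac1v\sum_\rho n_\rho K_\rho(\lambda)\Big\},\qquad I_\pi(n)=\int_0^\infty\max\{\varphi_\pi(v),0\}\,dv,$$
and
$$c(M)=\inf\Big\{\sum_\rho n_\rho\Delta_\rho\ :\ I_\pi(n)\ge1\text{ for all }\pi\text{ with }\Delta_\pi>0\Big\}.$$

To interpret $I_\pi(n)$, suppose each policy $\rho$ is sampled at rate $n_\rho/t$. Then $I_\pi(n)$ is the least information that an adversary must leak to let $\pi$ catch up with $\pi^*$.

**Theorem 5.1.** *(a) Every $(\alpha,\gamma)$-robust family satisfies, on every stochastic instance $M$,*
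$$\liminf_{T\to\infty}\frac{\bar R_T}{\ln^2T}\ge\gamma(1-\alpha)\,c(M).$$
*This holds even if $P$ is known and robustness is required only against oblivious adversaries.*

*(b) A single $(\alpha,\gamma)$-robust family, which knows neither $P$ nor $\nu$, satisfies $\bar R_T/\ln^2T\to\gamma(1-\alpha)c(M)$ on every stochastic instance $M$.*

Thus unknown transitions cost nothing at leading order. The next statement bounds the constant by the gaps.

**Proposition 5.2.** *If the optimal action is unique at every state, then*
$$c(M)\le\sum_{(s,a):\Delta(s,a)>0}\frac{H^2}{\Delta(s,a)}.$$

For example, adversarial regret $T^{1/2+o(1)}$ with probability $1-1/T$ is compatible with stochastic regret at most $(\frac12+o(1))\sum_{s,a}H^2\ln^2T/\Delta(s,a)$. Xu et al. (2021) obtained a sum-of-gaps bound for purely stochastic MDPs, without robustness.

When the transitions also change, $\sqrt T$ regret is still possible with constants exponential in $H$ (Schlisselberg et al., 2026). Insuring against that case is expensive even on an easy instance. In the next statement the comparator is evaluated in each episode under that episode's kernel.

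**Proposition 5.3.** *For $H\ge3$ there is a stochastic instance with at most $3H$ states, and with all positive gaps at least $1/4$, such that the following holds. Every family that remains $(\alpha,\gamma)$-robust when the adversary may change the kernel has $\liminf_T\bar R_T/\ln^2T=\Omega(A^{H-2})$ on this instance.*

The proofs are in Appendices E and F.

## 6. Discussion

Robust gap estimation extends to reinforcement learning with unknown transitions. It gives high-probability best-of-both-worlds guarantees, and the optimal cost of these guarantees is given by an explicit allocation problem.

The results have limitations. They assume a known horizon and unique optimal actions along the optimal path. Algorithm 2 is efficient and has the optimal dependence on $T$, but its polynomial factors are large, and its irreversible switch gives no refined bound under corruption. The algorithm of Theorem 5.1(b) attains the exact constant, but it is not efficient and its guarantee is asymptotic. We leave open whether one efficient algorithm can approach the constant in finite time.

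## A. Concentration Inequalities

The *compensator* of a sum is the sum of the conditional means of its terms.

**Lemma A.1.** *Let $w_t$ be the partial sums of $T$ adapted variables in $[0,1]$, with compensator $m_t$. With probability at least $1-2(T+1)e^{-\iota}$, we have $|w_t-m_t|\le3\sqrt{\iota(n+\iota)}$ for all $t$ and all integers $n\ge w_t$.*

*Proof.* For every real $\theta$, the process $\exp(\theta w_t-(e^\theta-1)m_t)$ is a supermartingale. For each $n\in\{0,\dots,T\}$, apply Ville's inequality at $\pm\theta$, where $\theta=\sqrt{\iota/(n+\iota)}$. Since $\theta/(e^\theta-1)\ge1-\theta/2$ and $\theta/(1-e^{-\theta})\le1+\theta$, we get
$$(1-\theta/2)w_t-\iota/\theta\le m_t\le(1+\theta)(w_t+\iota/\theta).$$
This gives the claim for $n\le T$, and larger $n$ follow by monotonicity. ∎

**Lemma A.2.** *With probability at least $1-Te^{-\iota}$, a learner has regret at most $b(n)$ on its first $n$ uses, for all $n\le T$.*

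*Proof.* Fix $n$, and set the losses to zero after the $n$-th use, or after the last use if there are fewer. The runs involved have lengths $m_i\le m:=1+n/\iota$, and $\sum_i\sqrt{m_i}\le3.5\,\iota\sqrt m$.

By (1), run $i$ has regret at most $\kappa_m\sqrt{m_i}(1+E_i)$, where $E_i\ge0$ and $\mathbb P(E_i>y\mid\text{past})\le e^{-y}$. Hence $\mathbb E[e^{uE_i}\mid\text{past}]\le e^{2u}$ for $0\le u\le1/2$. A Chernoff bound with parameter $1/(2\sqrt m)$ gives
$$\sum_i\sqrt{m_i}E_i\le2\sum_i\sqrt{m_i}+2\iota\sqrt m$$
with probability at least $1-e^{-\iota}$. The total regret is then at most $12.5\,\kappa_m\iota\sqrt m\le b(n)$. ∎

**The good event.** We apply Lemma A.2 to every learner and Lemma A.1 to every sum used in Appendices B–D. Their number is polynomial in $SAT$, so for large $C$ all conclusions hold together with probability at least $1-\delta$. On this event we have four facts.

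**(G1)** A learner used $n$ times has regret at most $b(n)$.

**(G2)** A sum of terms in $[0,H]$, at most $n$ of them nonzero, is within $b(n)/4$ of its compensator.

For sums of $V^\pi_{\ell_t}(s)$ or $Q^\pi_{\ell_t}(s,a)$ over sampled episodes, (G2) holds for all $\pi$ at once. To see this, apply Lemma A.1 to each table entry and combine the entries with the occupancy weights of $\pi$, which sum to at most $H$.

**(G3)** In the stochastically constrained regime, the policies of a learner at $s$ used $n$ times have total excess at most $\frac32b(n)$. For a learner at $(s,a)$, add $n\Delta(s,a)$.

This follows from (G1) with comparator $\pi^*$, after applying (G2) to the learner's losses and to the values of $\pi^*$.

**(G4)** For $\varepsilon\le H$, a count $n$ is within $\frac{\varepsilon}{4H}\max\{n,N(\varepsilon)\}$ of its compensator.

This holds because $3\sqrt{\iota(n+\iota)}/n$ decreases in $n$ and is at most $\varepsilon/(4H)$ at $n=N(\varepsilon)$.

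## B. Proof of Proposition 3.1

Let $t_j$ be the number of episodes in block $j$ up to time $t$, and let $L^{(j)}$ be the sum of their tables. By (G4), a completed block has $\mu2^{-j}t_j\ge3N/4$. Therefore
$$(2^J-1)N\le\tfrac43\mu t.\tag{2}$$
In particular there are $O(\ln T)$ blocks and $O(N\ln T)$ probes.

### B.1. Upper bound

In block $j$ an episode is a heads probe with probability $\mu2^{-j-1}$, and likewise a tails probe. Recall that $b(N)\le\varepsilon N$. By (G1) and (G2), for every $\pi$,
$$\text{total loss on heads}\le\mu2^{-j-1}Q^\pi_{L^{(j)}}(s,a)+\tfrac54\varepsilon N,$$
$$\text{total loss on tails}\ge\mu2^{-j-1}V^\sigma_{L^{(j)}}(s)-\tfrac14\varepsilon N.$$
Hence
$$2^j(Z_j-3\varepsilon N)\le\mu\big(Q^\pi_{L^{(j)}}(s,a)-V^\sigma_{L^{(j)}}(s)\big).$$
Summing over $j$ and minimizing over $\pi$ gives the bound on $D_t$ in (a). The bound on $\hat\Delta_t$ follows because $V^\sigma\ge V$ and, by Lemma A.1, the denominator of $\hat\Delta_t$ is at least $\mu t$.

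In the stochastically constrained regime, repeat the argument with $\pi=\pi^*$ and with compensators that also average over the current table. This gives $\hat\Delta_t\le\Delta(s,a)$.

### B.2. Lower bound

Let $\Delta'=\Delta(s,a)-x(\sigma)$. The mean loss of a heads probe is at least $Q_{\bar\ell_t}(s,a)$, and that of a tails probe is $V_{\bar\ell_t}(s)+x(\sigma)$. By (G2), $Z_j\ge\mu2^{-j}t_j\Delta'-\varepsilon N$. Together with (2),
$$D_t\ge\mu t\Delta'-4\varepsilon N(2^{J+1}-1)\ge\mu t(\Delta'-11\varepsilon)-4\varepsilon N .$$

Now let $n_t\ge N$ and put $\eta=\varepsilon/(4H)$. We may assume $\Delta'>16\varepsilon$. By (G4), $\mu t\ge(1-\eta)n_t$, and the denominator of $\hat\Delta_t$ is at most $(1+\eta)n_t$. Hence
$$\hat\Delta_t\ge(1-2\eta)(\Delta'-11\varepsilon)-4\varepsilon\ge\Delta'-16\varepsilon.$$

Finally, by (G3) each block has excess at most $N(\Delta(s,a)+x(\sigma)+\frac32\varepsilon)$. ∎

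## C. Proof of Theorem 4.1

Write $G_s=\sum_{a\ne\pi^*(s)}1/\Delta(s,a)\ge1/H$ and $G=\sum_{s\in\mathcal S^*}G_s$. We work on the good event, up to the switch.

**Selection.** Consider round $r$ at a state $s\in\mathcal S^*$, and write $\varepsilon=\varepsilon_r$ and $N=N_r$. By (G4), each learner is used at most $4N/3$ times, and at least $3N/4$ times if the round is completed.

For a completed round, let $\bar V$ be the average of $V_{\bar\ell_t}(s)$ over its calls. The total loss of the learner at $(s,a)$ is controlled in three steps.

- By (G2), it is within $\varepsilon N/4$ of the sum of the mean losses of its policies.
- By (G3), that sum exceeds the sum of $Q_{\bar\ell_t}(s,a)$ over its uses by an amount in $[0,\frac32\varepsilon N]$.
- By (G2), the latter sum is within $\varepsilon N/4$ of $N(\bar V+\Delta(s,a))$.

Therefore
$$-\varepsilon/2\le\hat Q(a)-\bar V-\Delta(s,a)\le2\varepsilon.$$
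So the optimal action is never deactivated, a deactivated action has gap at least $37\varepsilon$, and a surviving action has gap at most $43\varepsilon$. By induction, $\hat a=\pi^*$ at all closed states, and steps 2 and 3 of Algorithm 2 only ever hand over control in $\mathcal S^*$. Moreover,
$$37\,\varepsilon(s,a)\le\Delta(s,a)\le86\,\varepsilon(s,a).$$

By (G3), the witness built in the last round has excess at most $\frac32\varepsilon N/(\frac34N)=2\varepsilon$. This is at most $2\varepsilon(s,a)$ for every $a\ne\hat a(s)$. Proposition 3.1(b) now gives the claim about $\hat\Delta$.

Every round has an active suboptimal action, and the accuracies decrease geometrically. Hence selection at $s$ has $\tilde O(\kappa^2\iota G_s^2)$ calls and total excess $\tilde O(\kappa^2\iota G_s)$.

**Reference learners.** An audit episode with $h=H$ is not diverted before it reaches an open state. So a call to selection at $s$ is at least $1/H$ times as likely as a call to the reference learner at $s$. By Lemma A.1, a count and its compensator bound each other up to a factor 2 and an additive $O(\iota)$. Thus, for $s\in\mathcal S^*$,
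$$n_s=\tilde O(H\kappa^2\iota G_s^2),\qquad b(n_s)=\tilde O(\sqrt H\kappa^2\iota G_s).$$
By (G3), the second quantity also bounds the excess of each reference learner at $s$.

Each state outside $\mathcal S^*$ contributes $b(0)=13\kappa\iota$ to $U$ per segment. There are at most $|\mathcal S^*|+1\le2\min\{S,HG\}$ segments. Since $H\le\kappa$, these contributions total $O(S\kappa^2\iota G)$.

**Estimators.** Proposition 3.1(b) gives
$$-D(s,a)\le4\varepsilon(s,a)N(\varepsilon(s,a))=\tilde O\big(\kappa^2\iota/\Delta(s,a)\big).$$
It also shows that the probes of one estimator have total excess $\tilde O(\kappa^2\iota\ln T/\Delta(s,a))$.

**Conclusion.** Let $x_t$ be the excess of the policy to which episode $t$ is handed, or zero if there is none. Summing over segments, up to the switch both $U$ and $\sum_tx_t$ are at most a deterministic quantity
$$B=\tilde O\big(S\kappa^2\iota(\ln T+HA)G\big).$$

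The chosen actions are optimal, so the conditional mean loss of either kind of episode is $V_{\bar\ell_t}(s_1)$ plus its mean $x_t$. Applying (G2) to $Y^{\rm aud}$, $Y^{\rm ref}$ and $\sum_tx_t$ gives $Y^{\rm aud}-Y^{\rm ref}\le B+b(T)$.

If $B\le b(T)$, the switch therefore never occurs. Otherwise the learner started at the switch adds excess at most $\frac32b(T)\le\frac32B$. The complement of the good event contributes $O(HT\delta)=O(H)$ to $\bar R_T$. Hence $\bar R_T=O(B)$. ∎

## D. Proof of Theorem 4.2

We work on the good event. Fix a segment, possibly unfinished, and let $L$ be the sum of its tables. Let $m(s)$ be the probability of reaching $s$ by playing chosen actions at closed states only. This probability is constant within the segment. Unrolling the Bellman equation through the closed states gives
$$V_L(s_1)=\sum_{s\text{ closed}}m(s)\big[L(s,\hat a(s))-\Delta_L(s,\hat a(s))\big]+\sum_{s\text{ open}}m(s)V_L(s).\tag{3}$$

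**Closed states.** Each estimator at $s$ has $\mu=m(s)/(2HA)$. The witness starts with $\hat a(s)$, so $Q_L(s,\hat a(s))\le V^\sigma_L(s)$. Proposition 3.1(a) then gives
$$\tfrac12m(s)\Delta_L(s,\hat a(s))\le HA\sum_{a\ne\hat a(s)}\max\{-D(s,a),0\}.$$

**Open states.** By (G1) and (G2), the reference learner at $s$ loses at most $\frac12m(s)V_L(s)+\frac54b(n_s)$.

**Summing up.** The losses that reference episodes incur before their first open state form a single sum over the whole run. By (G2), it is within $b(T)/4$ of
$$\tfrac12\sum_{\text{segments}}\ \sum_{s\text{ closed}}m(s)L(s,\hat a(s)).$$
The optimal values of the segments sum to at most $V_{L_t}(s_1)$. Combining these bounds with (3),
$$Y^{\rm ref}\le\tfrac12V_{L_t}(s_1)+\tfrac54U+\tfrac14b(T).$$

While neither test has fired, the total loss is at most $2Y^{\rm ref}+2b(T)\le V_{L_t}(s_1)+5b(T)$. The episode that triggers the switch adds regret at most $H\le b(T)$. The final learner adds at most $b(T)$. ∎

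## E. Proof of Theorem 5.1

The set of laws $\lambda$ is weakly compact, $g_\pi$ is continuous, and $K_\rho$ is lower semicontinuous. So the minimum defining $\varphi_\pi$ is attained. The function $\varphi_\pi$ is nonincreasing with values in $[-H,H]$. The function $I_\pi$ is nondecreasing and positively homogeneous of degree one.

Pinsker's inequality gives
$$|g_\pi(\lambda)-\Delta_\pi|\le H\sqrt{K_\pi(\lambda)/2}+H\sqrt{K_{\pi^*}(\lambda)/2}.\tag{4}$$
Hence $I_\pi(n)>0$ when $\Delta_\pi>0$ and all $n_\rho>0$. By homogeneity, $c(M)$ is finite.

### E.1. Lower bound

Suppose that (a) fails. Let $N_\rho$ be the number of episodes that play $\rho$. Along a subsequence, $\mathbb EN_\rho/(\gamma(1-\alpha)\ln^2T)$ converges for every suboptimal $\rho$. Choose numbers $n_\rho$ strictly above these limits, and $\theta<1$, such that $\sum_\rho n_\rho\Delta_\rho<\theta c(M)$.

**A path of alternatives.** Extend $n$ by giving weight $m$ to each optimal policy. By the definition of $c(M)$ and homogeneity, some suboptimal $\pi$ has $I_\pi<\theta$. By monotonicity and the finiteness of $\Pi$, one $\pi$ works for all $m$.

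Let $\mathcal L$ be the set of laws with $K_\rho=0$ for all optimal $\rho$. Define
$$K(\lambda)=\sum_{\rho:\Delta_\rho>0}n_\rho K_\rho(\lambda),\qquad\psi(v)=\min_{\lambda\in\mathcal L}\{vg_\pi(\lambda)+K(\lambda)\}.$$
As $m\to\infty$, compactness and lower semicontinuity give $\varphi_\pi(v)\uparrow\psi(v)/v$. By monotone convergence,
$$\int_0^\infty\max\{\psi(v),0\}\,\frac{dv}v\le\theta.$$

The function $\psi$ is concave and Lipschitz, with $\psi(0)=0$. By (4) it is positive near zero. A concave function that stays positive on $(0,\infty)$ is nondecreasing, which would make the integral infinite. So $\psi$ has a positive zero, and it is negative beyond that zero. Choose $w$ just beyond it, so that $\psi(w)<0$ and $\theta':=\theta-\psi(w)<1$.

Let $\lambda_v$ be a measurable selection of minimizers. Then $g_\pi(\lambda_v)$ is a supergradient of $\psi$ at $v$, and in particular it is monotone in $v$. Consequently
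$$\int_0^wg_\pi(\lambda_v)\,dv=\psi(w)<0,\qquad\int_0^wK(\lambda_v)\frac{dv}v=\int_0^w\psi(v)\frac{dv}v-\psi(w)\le\theta'.\tag{5}$$

**Choosing the time scale.** For a real $\tau\le T$, consider the oblivious environment that draws $\ell_t\sim\lambda_{wt/\tau}$ independently for $t\le\tau$ and uses zero losses afterwards. The divergence from $M$ to this environment over the first $\lfloor\tau\rfloor$ episodes is
$$d(\tau)=\sum_{t\le\tau}\sum_\rho\mathbb P_M(\pi_t=\rho)\,K_\rho(\lambda_{wt/\tau}).$$
Optimal policies contribute nothing to this sum. Substituting $v=wt/\tau$ and using (5), for large $T$ in the subsequence,
$$\int_1^Td(\tau)\frac{d\tau}\tau\le\sum_{\rho:\Delta_\rho>0}\mathbb EN_\rho\int_0^wK_\rho(\lambda_v)\frac{dv}v\le\theta'\gamma(1-\alpha)\ln^2T.$$
Take $\alpha'\in(\alpha,1)$ with $\theta'':=\theta'(1-\alpha)/(1-\alpha')<1$. Then some $\tau\in[T^{\alpha'},T]$ has $d(\tau)\le\theta''\gamma\ln T$.

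**Change of measure.** Let $F$ be the event that at most $\sqrt\tau$ of the first $\lfloor\tau\rfloor$ policies are suboptimal for $M$. Markov's inequality gives $\mathbb P_M(F)\to1$.

In the alternative environment, $R_T\ge\sum_{t\le\tau}(Y_t-\langle q^\pi,\ell_t\rangle)$. All optimal policies have occupancy $q^{\pi^*}$. So on $F$, by (5), the compensator of this sum is at least $\tau|\psi(w)|/w-o(\tau)$, which is of larger order than $r_T$. Robustness and Azuma's inequality give
$$\mathbb P_{\rm alt}(F)\le T^{-\gamma}+e^{-\Omega(\tau)}.$$
By data processing,
$$d(\tau)\ge\mathbb P_M(F)\ln\frac1{\mathbb P_{\rm alt}(F)}-\ln2\ge(1-o(1))\gamma\ln T.$$
This contradicts the choice of $\tau$. ∎

### E.2. The algorithm for the upper bound

**Phase 1.** Play every $\rho\in\Pi$ for $\lceil\ln^{3/2}T\rceil$ episodes. Round the observed losses down to multiples of $1/\lceil\ln\ln T\rceil$, and record the frequencies of the rounded outcomes under each $\rho$. Let $\xi=\ln^{-1/8}T$.

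- A kernel is *plausible* if all its trajectory probabilities are within $\xi$ of their frequencies.
- An instance is *plausible* if all its rounded outcome probabilities are within $\xi$ of their frequencies, and the trajectories it allows under each $\rho$ are exactly those observed.

By Hoeffding's inequality, the true kernel is plausible except with probability $T^{-\omega(1)}$, uniformly over kernels and adversaries. For a fixed stochastic instance $M$, the instance is also plausible except with probability $T^{-\omega(1)}$.

**Phase 2.** A *monitor* is a rule for playing the remaining episodes that may stop early. Call a monitor *admissible* if it has both of the following properties.

1. For every plausible kernel and every adversary, its regret when it ends exceeds $T^\alpha\ln T$ with probability at most $T^{-\gamma}/2$.
2. On every plausible instance, it stops early with probability at most $1/\ln T$.

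Run an admissible monitor whose worst pseudo-regret over plausible instances is within 1 of the infimum. Skip this phase if no monitor is admissible or no instance is plausible. Phase 1 has finitely many recorded outcomes, so this choice defines an algorithm.

**Phase 3.** Run Algorithm 2 on any remaining episodes, with $\delta=T^{-\gamma-1}$.

The regrets of the phases add, so the family is robust by property 1 and Theorem 4.2. On $M$, Phase 1 costs $o(\ln^2T)$. If an admissible monitor exists, Phase 3 costs $O(\ln T)$ in expectation, by property 2 and Theorem 4.1.

It remains to show the following. For every $c'>c(M)$ and all large $T$, whenever $M$ and $P$ are plausible, some admissible monitor has pseudo-regret at most $\gamma(1-\alpha)c'\ln^2T$ on all plausible instances.

### E.3. A cheap admissible monitor

Choose $n$ with $\sum_\rho n_\rho\Delta_\rho<c'$ and $I_\pi(n)>1$ for all suboptimal $\pi$. Choose $\eta>0$ and finite numbers $w_\pi$ with $\int_0^{w_\pi}\varphi_\pi\ge1+4\eta$. Let $\zeta\in(0,1)$ be so small that
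$$(3H+1)\zeta\max_\pi w_\pi<\eta,\qquad\frac{\zeta}{\ln(1+\zeta)}\sum_\rho n_\rho\Delta_\rho<c'.\tag{6}$$
Take $k_0$ with $(1+\zeta)^{-k_0}\le\zeta$. None of these quantities depends on $T$.

**Test functions.** Fix a suboptimal $\pi$ and drop it from the notation. For $i=1,\dots,k_0$ let $v_i=w(1+\zeta)^{-i}$. Since $\varphi$ is nonincreasing,
$$\zeta\sum_iv_i\le w,\qquad\zeta\sum_iv_i\varphi(v_i)\ge\int_{v_{k_0}}^w\varphi\ge1+4\eta-Hw\zeta.\tag{7}$$

We use the variational formula
$$\mathrm{KL}(O\|O')=\sup_f\big\{O[f]-O'[e^f-1]\big\},$$
where $f$ ranges over continuous functions and $O[f]$ is the expectation of $f$ under $O$. After inserting it into $v_i\varphi(v_i)$, the objective is affine and continuous in $\lambda$ and concave in $f$. By Sion's minimax theorem, there is a continuous function $f_i$ of the policy and its outcome such that, for every table $\ell$,
$$\sum_\rho n_\rho O^\ell_\rho[e^{f_i}-1]\le z_i+v_i\big(g(\ell)-\varphi(v_i)+\zeta\big),\qquad z_i:=\sum_\rho n_\rho O^\nu_\rho[f_i].\tag{8}$$
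Here $\ell$ also denotes the point mass at $\ell$.

**The monitor.** Count time from the start of Phase 2. Let $\Lambda=\gamma\ln T$ and $t_k=\lceil T^\alpha(1+\zeta)^k\rceil$, and call $(t_k,t_{k+1}]$ block $k$. An episode of block $k$ is a *test* of $\rho$ with probability $\zeta\Lambda n_\rho/(t_{k+1}-t_k)$, and then it plays $\rho$. All other episodes play $\pi^*$.

At each time $t_k$ with $k\ge k_0$, compute for every suboptimal $\pi$
$$X_k=\sum_{i=1}^{k_0}\ \sum_{\text{tests in block }k-i}f_i(\text{policy},\text{outcome}).$$
Stop if $X_k<(\zeta\sum_iz_i-\eta)\Lambda$ for some $\pi$. Also stop if $\pi^*$ ever leaves $\mathcal S^*$.

**Cost and property 2.** Let $M'$ be plausible. Its rounded outcome laws are within $O(\xi(\ln\ln T)^H)=o(1)$ of those of $M$ in total variation, and the rounding mesh tends to zero. So the expectation of any fixed continuous function differs by $o(1)$ between the two instances, uniformly in $M'$.

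The two instances also allow the same trajectories. Hence they have the same optimal policies, and their values of $\Delta_\rho$ differ by $o(1)$. There are at most $(1-\alpha)\ln T/\ln(1+\zeta)+1$ blocks. By (6), the pseudo-regret on $M'$ is at most $\gamma(1-\alpha)c'\ln^2T$ for large $T$.

Under $M'$, the policy $\pi^*$ never leaves $\mathcal S^*$. Each $X_k$ is a sum of independent bounded terms, with mean $(\zeta\sum_iz_i+o(1))\Lambda$ and variance $O(\Lambda)$. By Bernstein's inequality and a union bound, the monitor stops early with probability $T^{-\Omega(1)}$.

**Property 1.** Let $P'$ be a plausible kernel and let the losses be adaptive. The trajectory probabilities of $P'$ are within $2\xi$ of those of $P$. So replacing $P$ by $P'$ changes each side of (8) by $o(1)$, uniformly in $\ell$.

Let $\bar g_j$ be the average of $g(\ell_t)$ over block $j$. For any adapted sequence $W_t$, the process
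$$\exp\sum_t\big(W_t-\mathbb E[e^{W_t}-1\mid\text{past},\ell_t]\big)$$
is a supermartingale, because $1+y\le e^y$. Apply this to the terms of $X_k$ and use (8). Except with probability $e^{-(1+\eta)\Lambda}$,
$$\frac{X_k}{\Lambda}\le\zeta\sum_i\Big(z_i+v_i\big(\bar g_{k-i}-\varphi(v_i)+\zeta\big)\Big)+1+\eta+o(1).$$
A union bound over $k$ and $\pi$ leaves a failure probability of $o(T^{-\gamma})$.

If the check at $t_k$ is passed, this inequality and (7) give
$$\zeta\sum_iv_i\,\bar g_{k-i}\ge2\eta-(H+1)w\zeta-o(1).$$
Block $k-i$ has length $(1+o(1))\zeta v_it_k/w$. The episodes before these $k_0$ blocks number at most $(\zeta+o(1))t_k$, and so do the episodes of block $k$. Thus, for all $t\in[t_k,t_{k+1}]$, by (6),
$$\sum_{u\le t}g(\ell_u)\ge\frac{t_k}w\big(2\eta-(3H+1)w\zeta-o(1)\big)\ge\frac{t_k}{w}\big(\eta-o(1)\big).$$
This margin survives replacing $P$ by $P'$. So at every time after $t_{k_0}$, up to the end of the monitor, $\pi^*$ has smaller cumulative loss than every policy that is suboptimal for $M$.

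The remaining Markov policies agree with $\pi^*$ on $\mathcal S^*$. They gain at most $Hp$ per episode, where $p$ is the probability under $P'$ that $\pi^*$ leaves $\mathcal S^*$. Except with probability $o(T^{-\gamma})$, the following three statements hold.

- If $p>0$, the monitor stops within $O(\ln T/p)$ plays of $\pi^*$.
- There are $O(\ln^2T)$ tests.
- The realized loss is within $O(H\sqrt{T\ln T})$ of its compensator.

The regret is therefore at most $Ht_{k_0}+O(H\ln^2T+H\sqrt{T\ln T})$, which is below $T^\alpha\ln T$ for large $T$. This proves property 1 and completes part (b). ∎

## F. Proofs of Propositions 5.2 and 5.3

### F.1. Proposition 5.2

For each reachable pair $(s,a)$ with positive gap, let $\rho$ minimize $\Delta_\rho/q^\rho(s,a)$, and call the minimum $\omega(s,a)$. We may assume that $\rho$ follows $\pi^*$ after the layer of $s$. Let $\rho'$ be the same policy with $\pi^*(s)$ played at $s$, so that $\Delta_{\rho'}\le\Delta_\rho$.

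Add weight $H^2/(2\Delta(s,a)\Delta_\rho)$ to each of $\rho$ and $\rho'$. This costs at most $H^2/\Delta(s,a)$. It remains to check that the resulting allocation is feasible.

For a law $\lambda$, let $e(s,a)$ be the change in the mean of $Q^{\pi^*}_\ell(s,a)-V^{\pi^*}_\ell(s)$ when $\nu$ is replaced by $\lambda$. The trajectory law does not depend on $\lambda$. Apply Pinsker's inequality to the loss from $s$ onward on each trajectory through $s$, and then Jensen's inequality. Since $2y^2+2z^2\ge(y-z)^2$, we get
$$K_\rho(\lambda)+K_{\rho'}(\lambda)\ge q^\rho(s,a)\,e(s,a)^2/H^2.$$
So the total weighted divergence is at least $\sum_{s,a}e(s,a)^2/(2\Delta(s,a)\omega(s,a))$.

The performance difference identity gives $g_\pi(\lambda)=\Delta_\pi+\sum_{s,a}q^\pi(s,a)e(s,a)$. Minimizing over each $e(s,a)$ separately,
$$\varphi_\pi(v)\ge\Delta_\pi-\frac v2\sum_{s,a}q^\pi(s,a)^2\,\Delta(s,a)\,\omega(s,a)\ge\Delta_\pi-\frac v2\Delta_\pi^2 .$$
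The last step uses $q^\pi(s,a)\omega(s,a)\le\Delta_\pi$ and $\sum_{s,a}q^\pi(s,a)\Delta(s,a)=\Delta_\pi$. Integrating over $0<v<2/\Delta_\pi$ gives $I_\pi(n)\ge1$. ∎

### F.2. Proposition 5.3

We use the hidden combination lock of Tian et al. (2021).

**The instance.** At $s_1$, action 1 has a Bernoulli$(1/2)$ loss and leads to a chain in which action 1 costs 0 and the other actions cost 1. The other actions at $s_1$ cost 0 and lead to a maze with two states per layer and uniformly random transitions. The only loss in the maze is a Bernoulli$(3/4)$ loss in the last layer. Entering the maze therefore has gap $1/4$.

**The alternatives.** Fix $\alpha'\in(\alpha,1)$, an action sequence $z$ for layers $2,\dots,H-1$, and $k$ with $T^{\alpha'}\le4^k\le T/4$. The alternative agrees with the instance up to episode $4^k$ and has zero losses after episode $4^{k+1}$.

In each episode in between, it marks one uniformly random state in each maze layer. The maze is entered at a marked state. From a marked state, the action prescribed by $z$ leads to the next marked state, and all other moves lead to the unmarked state. The marked final state has a Bernoulli$(1/4)$ loss.

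The observed maze states remain uniform and independent. So the divergence from the instance to the alternative, up to episode $4^{k+1}$, is $\frac12\ln3$ times the expected number of episodes in $(4^k,4^{k+1}]$ that play $z$ in the maze.

**Change of measure.** We may restrict to horizons with $\bar R_T\le A^H\ln^2T$. Let $F$ be the event that at most $2^k$ of the first $4^{k+1}$ episodes enter the maze. On the instance, $F$ has probability $1-o(1)$, uniformly in $k$.

In the alternative, always playing $z$ has mean total loss $\frac32\cdot4^k$. On $F$, the compensator of the algorithm's loss is at least $(2-o(1))4^k$. As in Appendix E.1, robustness forces the divergence to be at least $(1-o(1))\gamma\ln T$.

Summing over the $A^{H-2}$ sequences and the $\Omega(\ln T)$ disjoint windows gives $\Omega(A^{H-2}\ln^2T)$ expected entries to the maze. Each entry costs $1/4$. ∎
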